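# How Much Does Weak Correlation Help? Counting Categories under Heterogeneous Privacy Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heterogeneous Differential Privacy (DP), every user sets their own privacy level. Chaudhuri and Courtade showed that means and frequencies of a worst-case dataset become much easier to estimate when a random permutation matches the records to the demands. We ask how far this gain extends to other functions of the frequency vector.

For the number of occupied categories, we determine the minimax rate for every vector of demands, up to logarithmic factors. The rate is given by a convex envelope, and equals a weighted geometric mean of the costs at two quantiles of the demands. For a public minority and a private majority, we find it up to constants. It follows that the best mechanism with a single privacy threshold can lose a factor $n^{1/8}$ in error, and this exponent is tight. For the number of categories of odd size, the permutation gains at most a logarithmic factor, whatever the demands.

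## 1 Introduction

A server that honors individual privacy demands learns little about its most private users. The resulting error depends on whether those users resemble everyone else. Chaudhuri and Courtade [1] formalize this with two settings. In the *correlated* setting, an adversary picks each user's record. In the *weakly-correlated* setting, the adversary picks the records, which are then dealt to the users at random.

For linear statistics the difference is large. Suppose any fixed fraction of the $n$ users is public. By the bounds in [1], the size of a category can be estimated within $O(\sqrt n)$ under weak correlation, whatever the other users demand. The correlated error can be of order $n$.

We study how much of this improvement survives for nonlinear functions of the same histogram. Our main example is the number of categories that occur.

### 1.1 Our Contribution and Problem Description

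Sort the demands as $\epsilon_1\le\dots\le\epsilon_n$ and plot the points

$$\Big(\tfrac{i-1}{n-i+1},\ \log\min\{n,\ \sqrt i+1/\epsilon_i\}\Big),\qquad i\in[n].$$

Take the lowest point of their convex hull with abscissa at most 1. We prove that its height is the logarithm of the weakly-correlated minimax error for counting categories, up to an additive $O(\log\log n)$ (Theorem 5). No assumption is made on the demands.

For example, let one third of the users be public and let the rest demand $\epsilon=n^{-3/4}$. Up to logarithms, ignoring the private users gives optimal error $n^{3/4}$, and so does protecting everyone at level $\epsilon$. The minimax error is $n^{5/8}$. For such two-group demands we find the rate up to constants (Theorem 6), and no demand vector gives a polynomially larger gap (Corollary 7).

We also exhibit a statistic of bounded sensitivity for which weak correlation is almost useless, for every demand vector (Theorem 8).

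The main step is a lower bound against arbitrary mechanisms. Under a Poisson prior, any mechanism acts to first order like a sum of one score per category. Privacy makes the score Lipschitz in each group's count. We then average out the groups one at a time, from most to least private.

*Organization:* Section 2 sets up the problem and Section 3 gives the algorithm. Section 4 contains examples, and Section 5 states the rates. Sections 6 and 7 discuss extensions and open questions. Proofs are in the appendices.

### 1.2 Related Work

Heterogeneous DP was developed in [2, 3]. Chaudhuri et al. [4] find the minimax rate for the mean of i.i.d. data. The two settings used here come from [1]. Cyffers and Ziani [5] show that, for the mean with public and private users, a single threshold is within a factor 2 of the best affine estimator in mean-squared error. They conjecture similar conclusions for other tasks. In our problem the corresponding ratio is $n^{1/4}$, up to logarithms.

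Acharya et al. [7] estimate support size under homogeneous DP. Ding et al. [6] count distinct values in a different personalized model, with error governed by the smallest budget present. Public data is known to help when the domain or parameter range is large [8, 9]. Our statistic is a bounded scalar whose homogeneous error does not grow with the domain.

The closest technical work is by Polyanskiy and Wu [10]. They show that a Bernoulli($p$) sample, with $p<1/2$, determines the number of distinct elements with optimal error $n^{1-p/(2(1-p))}$, up to logarithms. This corresponds to demands in $\{0,\infty\}$, so that special case of Theorem 5 is not new. The use of Hadamard's three-lines theorem, of the function $\exp(-L\frac{1+z}{1-z})$ and of Laguerre polynomials for binomial sampling comes from [10, 11, 12]. Related extrapolation estimators appear in [13, 14]. These works have no privacy constraint, and each record is either seen or unseen.

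Differentiating a mechanism along a path of priors is in the spirit of the score attack [15]. Theorem 8 uses the XOR construction of [16].

## 2 Problem Definition

### 2.1 Notation

We write $a\wedge b=\min\{a,b\}$ and $\mathbb N=\{0,1,\dots\}$, and set $1/0=\infty$ and $1/\infty=0$. The Laplace law of scale $b$ is $\mathrm{Lap}(b)$, and $\mathrm{TV}$ is total variation distance. Unless stated otherwise, $\lesssim$ and $\simeq$ hide universal constants, and $n$ exceeds a universal constant.

### 2.2 Problem Definition

A dataset is $x\in[k]^n$, where $k\ge n$. The demand vector $\boldsymbol\epsilon\in[0,\infty]^n$ is known and non-decreasing. Users with $\epsilon_i=\infty$ are *public*.

**Definition 1 (Heterogeneous DP).** A mechanism $M$ is $\boldsymbol\epsilon$-DP if $\mathbb P\{M(x)\in S\}\le e^{\epsilon_i}\,\mathbb P\{M(x')\in S\}$ for all events $S$, whenever $x$ and $x'$ differ only at a non-public user $i$.

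For such a pair,

$$\mathrm{TV}(M(x),M(x'))\le 1-e^{-\epsilon_i}\le\epsilon_i. \tag{1}$$

Let $n_c$ be the number of records in category $c$. We study

$$D(x)=\#\{c:n_c>0\},\qquad \mathrm{Odd}(x)=\#\{c:n_c\text{ is odd}\}.$$

**Definition 2 (Minimax Rates).** Let $x_\sigma$ be a uniformly random permutation of $x$. For a statistic $F$, the weakly-correlated PAC and mean-squared error (MSE) rates are

$$\mathcal R^F_{wc}(\boldsymbol\epsilon)=\inf_M\sup_x\ \inf\big\{\alpha:\mathbb P\{|M(x_\sigma)-F(x)|>\alpha\}\le\tfrac14\big\},$$

$$\mathcal E^F_{wc}(\boldsymbol\epsilon)=\inf_M\sup_x\ \mathbb E\,|M(x_\sigma)-F(x)|^2,$$

where $M$ ranges over $\boldsymbol\epsilon$-DP mechanisms. The correlated rates $\mathcal R^F_c$ and $\mathcal E^F_c$ have $M(x)$ in place of $M(x_\sigma)$.

Markov's inequality gives $\mathcal R\le2\sqrt{\mathcal E}$. We therefore prove lower bounds for $\mathcal R$ and upper bounds for $\mathcal E$.

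### 2.3 Modeling Choice & Motivation

Errors are measured in counts, so they should be divided by $n$ for comparison with [1]. The assumption $k\ge n$ allows every record to be different.

One record changes $D$ or $\mathrm{Odd}$ by at most 2. Under homogeneous demands, and in the correlated setting, both have the same rate as the size of one category. Any difference under weak correlation thus measures what the permutation provides.

The geometric interpolation in the rate of $D$ matters when a majority demands $\epsilon_i\ll n^{-1/2}$. This is the range where homogeneous privacy noise exceeds sampling noise.

## 3 Algorithm Description

For $i\in[n]$, define

$$p_i=\frac{n-i+1}{n},\qquad s_i=\frac1{p_i}-1,\qquad u_i=n\wedge\Big(\sqrt i+\frac1{\epsilon_i}\Big).$$

Here $p_i$ is the fraction of users with index at least $i$. Let

$$\rho(\boldsymbol\epsilon)=\min\big\{u_i^{1-\theta}u_j^{\theta}:\ i\le j,\ \theta\in[0,1],\ (1-\theta)s_i+\theta s_j\le1\big\}. \tag{2}$$

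Then $1\le\rho\le n$. The number $\log\rho$ is the minimum of $\sum_iw_i\log u_i$ over probability vectors with $\sum_iw_is_i\le1$, because this linear program has an optimizer with at most two nonzero entries. By duality,

$$\rho(\boldsymbol\epsilon)=\max_{L\ge0}\ \min_{i\in[n]}\ u_i\,e^{L(s_i-1)}. \tag{3}$$

The algorithm first extrapolates $D$ from the less private users. Keeping the variance small forces this estimate to be biased. However, the bias is a function of the whole dataset with very small sensitivity, so it can be estimated from a larger and more private group.

Let $\mathsf L_a(y)=\sum_r\binom ar(-y)^r/r!$ be the Laguerre polynomial, and put

$$\tilde p_m=p_m-\tfrac6n\Big(\sqrt{np_m(1-p_m)\log n}+\log n\Big).$$

> **Algorithm 1: Heterogeneously Private Distinct Count (HPD)**
>
> 1. Find $(i,j,\theta)$ attaining (2). Partition $[0,\log n]$ into intervals $I_m$, $m\in\{i,j\}$, so that for $t\in I_m$ the index $m$ minimizes $u_me^{t(s_m-1)}$ over $\{i,j\}$.
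> 2. For each $m\in\{i,j\}$, set $Y_m=0$ if $u_m=n$ or $np_m<\sqrt n$. Otherwise:
>    - Draw $R\sim\mathrm{Bin}(n,\tilde p_m)$. If $R>np_m$, abort and return 0.
>    - Let $a_c$ count category $c$ among the last $R$ users.
>    - Define $g(a)=\int_{I_m}2e^{-2t}\big(1-\mathsf L_a(2t/\tilde p_m)\big)\,dt$ and $\Gamma=4\int_{I_m}e^{t/\tilde p_m-2t}\,dt$.
>    - Set $Y_m=\sum_cg(a_c)+\mathrm{Lap}(8\Gamma/\epsilon_m)$.
> 3. Return $\sum_mY_m$, clipped to $[0,n]$.

**Lemma 3 (Privacy Guarantee).** HPD is $\boldsymbol\epsilon$-DP.

The proof is in Appendix B. It does not use the permutation.

## 4 Representative Examples

Table 1 evaluates the rates of Section 5 on four demand vectors. In every row, the size of one fixed category has weakly-correlated error $O(\sqrt n)$ by [1].

**Table 1.** Minimax error for $D$, up to logarithmic factors.

| Demands | Correlated | Weakly-correlated |
|---|---|---|
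| Half public, the rest $0$ | $n$ | $n^{1/2}$ |
| One third public, the rest $0$ | $n$ | $n^{3/4}$ |
| One third public, the rest $n^{-3/4}$ | $n^{3/4}$ | $n^{5/8}$ |
| Log-uniform, $\epsilon_i=n^{-2p_i}$ | $n$ | $n^{2\sqrt2-2}$ |

For the last row, take $i=1$, $s_j=1+\sqrt2+O(1/n)$ and $\theta=1/s_j$ in (2). For the matching bound, take $L=\lambda\log n$ with $\lambda=3-2\sqrt2$ in (3), and use $2/(1+s)+\lambda s\ge1$.

## 5 Performance Analysis

Let $\tau(\boldsymbol\epsilon)=n\wedge\min_i(i+1/\epsilon_i)$. Table 2 summarizes the results. An additive error of one count is ignored.

**Table 2.** Summary of the rates.

| Statistic and setting | Rate | Ratio of upper to lower bound | Result |
|---|---|---|---|
| $D$ or Odd, correlated | $\tau$ | $O(1)$ | Proposition 4 |
| $D$, weakly-correlated | $\rho$ | $O(\log^4n)$ | Theorem 5 |
| $D$, weakly-correlated, two groups | (4) | $O_p(1)$ | Theorem 6 |
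| Odd, weakly-correlated | $\tau$ | $O(\log2\tau)$ | Theorem 8 |

### 5.1 Minimax Optimality in Correlated Regime

The following benchmark is obtained by the reasoning used for the mean in [1].

**Proposition 4.** For $F\in\{D,\mathrm{Odd}\}$ and every $\boldsymbol\epsilon$, we have $1+\mathcal R_c^F\simeq1+\sqrt{\mathcal E_c^F}\simeq\tau(\boldsymbol\epsilon)$.

### 5.2 Minimax Optimality in Weakly-correlated Regime

**Theorem 5 (All Demand Vectors).** For every $\boldsymbol\epsilon$,

$$\frac{\rho(\boldsymbol\epsilon)}{\log^{5/2}n}\ \lesssim\ 1+\mathcal R^D_{wc}(\boldsymbol\epsilon)\ \lesssim\ 1+\sqrt{\mathcal E^D_{wc}(\boldsymbol\epsilon)}\ \lesssim\ \rho(\boldsymbol\epsilon)\log^{3/2}n.$$

HPD attains the upper bound.

With two groups, the lower-bound argument loses only a constant.

**Theorem 6 (Public and Private Users).** Fix $p\in(0,\frac12)$ and let $\theta=p/(1-p)$. Suppose exactly $pn$ users are public and the others demand $1/N$. For large $n$, with constants depending only on $p$,

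$$1+\mathcal R^D_{wc}\simeq1+\sqrt{\mathcal E^D_{wc}}\simeq
\begin{cases}
N, & 1\le N\le\sqrt n,\\[4pt]
\dfrac{N^{1-\theta}\,n^{\theta/2}}{\big(\log(eN/\sqrt n)\big)^{(1+\theta)/2}}, & \sqrt n\le N\le n/\log n.
\end{cases} \tag{4}$$

A *threshold mechanism* discards users $1,\dots,i-1$ and runs an arbitrary homogeneous $\epsilon_i$-DP algorithm on the rest. Equivalently, it is $\boldsymbol\epsilon^{[i]}$-DP, where $\boldsymbol\epsilon^{[i]}$ has $i-1$ zeros followed by copies of $\epsilon_i$.

**Corollary 7 (Cost of a Single Threshold).** Up to a factor $O(\log^4n)$ in either direction,

$$\sup_{\boldsymbol\epsilon}\ \min_i\ \frac{1+\mathcal R^D_{wc}(\boldsymbol\epsilon^{[i]})}{1+\mathcal R^D_{wc}(\boldsymbol\epsilon)}\quad\text{equals}\quad n^{1/8}.$$

Finally, no guarantee that covers all bounded-sensitivity functions of the histogram can improve on the correlated rate by more than a logarithm.

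**Theorem 8 (A Statistic with Almost No Gain).** For every $\boldsymbol\epsilon$,

$$\frac{\tau(\boldsymbol\epsilon)}{\log(2\tau(\boldsymbol\epsilon))}\ \lesssim\ 1+\mathcal R^{\mathrm{Odd}}_{wc}(\boldsymbol\epsilon)\ \lesssim\ \tau(\boldsymbol\epsilon).$$

## 6 Extended Discussion

*Approximate privacy:* The lower bounds use privacy only through $\mathrm{TV}\le\epsilon_i$. Under $(\epsilon_i,\delta_i)$-DP with $\delta_i\le\epsilon_i$, this holds with $2\epsilon_i$. The relaxation therefore changes our bounds only by constants.

*Free privacy:* If $\rho\ge\sqrt n$, then every $u_i$ is at least $\sqrt{n/2}$. Capping all demands at $n^{-1/2}$ then changes $\rho$ by a constant factor. So the public users in Table 1 can be given strong privacy at no polynomial cost, as also happens for the mean [1, 4].

*Unique records:* Theorem 5 also holds for $\#\{c:n_c=1\}$, with one more logarithm in the upper bound. Since $\mathbb I\{a=1\}=\int_0^\infty e^{-y}(y-1)(1-\mathsf L_a(y))\,dy$, it suffices to insert the factor $2t-1$ in $g$ and $|2t-1|$ in $\Gamma$. In Appendix C, the mean gap becomes $A|\phi_{L,1}|=A(2L+5)e^{-L}$, which is larger than before. The proof of Lemma 11 is unchanged.

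## 7 Future Work

We have not determined the logarithmic factors for general demands, or the dependence on a small failure probability. It would also be useful to have an explicit rate for every statistic $\sum_cf(n_c)$. Theorems 5 and 8 show that bounded choices of $f$ with the same correlated rate can have polynomially different weakly-correlated rates.

## A Upper and Lower Bounds

### A.1 Upper Bound

**Theorem 9.** In the weakly-correlated setting, HPD has MSE $O(\rho^2\log^3n)$ on every dataset.

### A.2 Lower Bounds

Split the users into consecutive nonempty blocks $1,\dots,B$. Let $Q_\ell$ be the fraction of users in block $\ell$, and let $\eta_\ell$ be its largest $\epsilon_i$, assumed finite for $\ell<B$. Put $P_\ell=Q_\ell+\dots+Q_B$ and $S_\ell=1/P_\ell-1$.

**Theorem 10 (Block Lower Bound).** For every such partition and every $L\ge1$,

$$\mathcal R^D_{wc}+10\sqrt n\ \gtrsim\ \frac{e^{-L}}W,$$

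where

$$W=\frac{BL^{3/2}}n+\sqrt L\sum_{\ell<B}\sqrt{\frac{P_\ell}{P_{\ell+1}}}\ \eta_\ell\,e^{-LS_\ell}+L\sqrt{\frac Bn}\,e^{-LS_B}.$$

A second bound covers errors below $\sqrt n$.

**Lemma 11.** For every $i\in[n]$, we have $1+\mathcal R^D_{wc}\gtrsim\sqrt i\wedge(1/\epsilon_i)$.

### A.3 Tools

We use three published results.

- **(F1)** [18, §7.21] For $a\in\mathbb N$ and $y\ge0$, $|\mathsf L_a(y)|\le e^{y/2}$.
- **(F2)** [17, Theorem 4] Draw $m$ balls from an urn of $n$ balls in $B$ colors. The laws of the color sequence with and without replacement are within $2Bm/n$ in total variation.
- **(F3)** [19, Chapter VIII, §1.2] Let $\Phi$ be real and smooth with $|\Phi''|\ge\lambda$ on a bounded interval, and let $\chi$ be smooth. On that interval, $|\int\chi e^{\mathrm i\Phi}|\lesssim\lambda^{-1/2}(\sup|\chi|+\int|\chi'|)$.

We sometimes run a mechanism on a *partition of the users into classes*. This means that the classes receive uniformly random distinct labels from $[k]$. If two partitions agree after user $i$ is deleted, their labelings can be coupled to differ only at $i$. To do so, label the common partition first, and give $i$ a uniformly random unused label if it is alone. Such a label exists because $k\ge n$. Thus (1) holds for partitions.

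A weakly-correlated accuracy guarantee also holds for any random partition whose law is invariant under permuting the users.

## B Proofs of Lemma 3 and Theorem 9

**Privacy.** The draws of $R$ do not depend on the data, so condition on them. If the algorithm does not abort, $Y_m$ reads only users $m,\dots,n$. By (F1), $|g|\le\Gamma$. Changing one record changes at most two counts, and so changes $\sum_cg(a_c)$ by at most $4\Gamma$. Hence $Y_m$ is $(\epsilon_m/2)$-DP for the users it reads. Composing the at most two releases proves Lemma 3. ∎

**Sampling.** Suppose $np_m\ge\sqrt n$. For large $n$,

$$\frac1{\tilde p_m}\le\frac1{p_m}\Big(1+\frac2{\log n}\Big),\qquad n(1-\tilde p_m)\lesssim m+\log n. \tag{5}$$

Let $v=np_m(1-p_m)$ and $d=n(p_m-\tilde p_m)$. Then $\mathrm{Var}(R)\le v+d$ and $d^2\ge(36v+6d)\log n$. Bernstein's inequality gives

$$\mathbb P\{R>np_m\}\le\exp\Big(-\frac{d^2}{2v+8d/3}\Big)\le n^{-2}.$$

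Aborting therefore adds $O(1)$ to the MSE. It remains to analyze the unclipped estimator that never aborts. Because the permutation is uniform, the last $R$ users hold a Bernoulli($\tilde p_m$) sample of the records. So the counts $a_c\sim\mathrm{Bin}(n_c,\tilde p_m)$ are independent.

**Decomposition.** The definition of $\mathsf L_a$ and the identity $\mathbb E\binom{\mathrm{Bin}(a,p)}r=\binom arp^r$ give

$$\int_0^\infty e^{-y}\mathsf L_a(y)\,dy=\mathbb I\{a=0\},\qquad \mathbb E\,\mathsf L_{\mathrm{Bin}(a,p)}(y/p)=\mathsf L_a(y). \tag{6}$$

For an interval $I$, let $D_I=\sum_c\int_I2e^{-2t}(1-\mathsf L_{n_c}(2t))\,dt$. Then $D=D_{[0,\infty)}$. Empty categories contribute zero, so (F1) gives $|D_I|\le4n\int_Ie^{-t}dt$. In particular, the range $t>\log n$ contributes at most 4.

A minimum is at most a weighted geometric mean. So for $t\in I_m$, (2) gives the first inequality below, and $\rho\le n$ gives the second:

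$$u_me^{t(s_m-1)}\le\rho,\qquad \frac t{p_m}=t(s_m-1)+2t\le3\log n. \tag{7}$$

We now bound $Y_m-D_{I_m}$ for nonempty $I_m$.

*Case $u_m=n$.* By (7), $ne^{-t}\le\rho$ on $I_m$. Hence $|D_{I_m}|\le4\rho\log n$.

*Case $np_m<\sqrt n$.* Here $s_m\ge1$, so (7) gives $\rho\ge u_m\ge\sqrt{n/2}$. It also shows that $I_m$ has length at most $3p_m\log n$. Hence $|D_{I_m}|\le12\sqrt n\log n\lesssim\rho\log n$.

*Remaining case.* By (6), $\mathbb EY_m=D_{I_m}$. By (5) and (7), $t/\tilde p_m\le t/p_m+6$ on $I_m$, so $\Gamma\lesssim\rho\log n/u_m$. Also,

$$\mathrm{Var}\,g(a_c)\le\mathbb E\big(g(a_c)-g(n_c)\big)^2\le4\Gamma^2n_c(1-\tilde p_m).$$

Since $u_m=\sqrt m+1/\epsilon_m$ in this case,

$$\mathrm{Var}\,Y_m\lesssim\Gamma^2\big(m+\log n+\epsilon_m^{-2}\big)\lesssim\Gamma^2u_m^2\log n\lesssim\rho^2\log^3n.$$

The triangle inequality in $L^2$ proves Theorem 9. ∎

## C Proof of Theorem 10

### C.1 A perturbation of the category sizes

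For $L\ge1$ and $|z|<1$, define

$$\psi_L(z)=(1-z)^4\exp\Big(-L\,\frac{1+z}{1-z}\Big),\qquad \phi_L(z)=(1-z)\psi_L(z).$$

Write $\psi_{L,j}$ and $\phi_{L,j}$ for their Taylor coefficients.

The exponential has modulus at most 1 on the disc, and $\frac{d}{dz}\frac{1+z}{1-z}=2/(1-z)^2$. So the derivatives of $\psi_L$ and $\phi_L$ of order $r\le2$ are $O(L^r)$ on the disc. Parseval's identity gives

$$\sum_j(1+j/L)^4\big(\phi_{L,j}^2+\psi_{L,j}^2\big)\lesssim1. \tag{8}$$

Since $\sum_j(1+j/L)^{-2}\lesssim L$, Cauchy–Schwarz yields

$$\sum_j|\psi_{L,j}|\lesssim\sqrt L,\qquad \sum_jj\,|\phi_{L,j}|\lesssim L^{3/2}. \tag{9}$$

Also $\phi_{L,0}=e^{-L}$ and $\sum_j\phi_{L,j}=0$. Finally, direct substitution shows that for $P\in(0,1]$,

$$\phi_L(1-P+Pz)=P^5e^{-L(1/P-1)}\phi_{L/P}(z). \tag{10}$$

The substitution $z\mapsto1-P+Pz$ replaces a size $j$ by $\mathrm{Bin}(j,P)$. Thus (10) says that subsampling damps the perturbation exponentially.

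### C.2 An inequality for scores

For $v\in\mathbb N^B$, let $|v|=\sum_\ell v_\ell$ and $\nu(v)=|v|!\prod_\ell Q_\ell^{v_\ell}/v_\ell!$. This is the probability that $|v|$ records, sent to blocks independently according to $Q$, have block counts $v$.

**Lemma 12.** Let $g:\mathbb N^B\to\mathbb R$ be bounded. Suppose that $|g(v+e_\ell)-g(v)|\le\eta_\ell$ for all $v$ and all $\ell<B$, and that $\sum_v\nu(v)(1+|v|/L)^{-4}g(v)^2\le\kappa^2$. Then

$$\Big|\sum_v\phi_{L,|v|}\,\nu(v)g(v)\Big|\lesssim\sqrt L\sum_{\ell<B}\sqrt{\frac{P_\ell}{P_{\ell+1}}}\ \eta_\ell\,e^{-LS_\ell}+\kappa\,e^{-LS_B}.$$

*Proof.* Put $a_\ell=v_\ell+\dots+v_B$. We have the factorization

$$\nu(v)=\frac1{P_\ell}\cdot\Big[a_\ell!\prod_{m\ge\ell}\frac{(Q_m/P_\ell)^{v_m}}{v_m!}\Big]\cdot\Big[\frac{|v|!}{a_\ell!}P_\ell^{a_\ell+1}\prod_{m<\ell}\frac{Q_m^{v_m}}{v_m!}\Big].$$

For fixed $a_\ell$, the first bracket is a multinomial law for $(v_\ell,\dots,v_B)$. The second is a negative multinomial law, under which $(v_1,\dots,v_{\ell-1})$ is a sum of $a_\ell+1$ independent *gaps*. A gap counts the labels that precede the first label $\ge\ell$ in an i.i.d. sequence with law $Q$. Its total size is geometric with mean $S_\ell$.

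In particular $\nu\{a_\ell=a\}=1/P_\ell$, so we can condition $\nu$ on $a_\ell$. Let $\phi^{(\ell)}_a$ be the coefficients of $\phi_L(1-P_\ell+P_\ell z)$, and define

$$G_\ell(a)=\mathbb E_\nu[g\mid a_\ell=a],\qquad \Sigma_\ell=\sum_a\phi^{(\ell)}_aG_\ell(a).$$

The sum in the lemma is $\Sigma_1$. We bound each difference $\Sigma_\ell-\Sigma_{\ell+1}$, and then $\Sigma_B$.

*Removing one private block.* Fix $\ell<B$, and put $r=P_{\ell+1}/P_\ell$ and $d=\eta_\ell/P_\ell$. Let

$$f(a,b)=\mathbb E_\nu[g\mid a_{\ell+1}=a,\ v_\ell=b]-G_{\ell+1}(a).$$

Increasing $b$ by one adds one record to block $\ell$ and one gap to the earlier blocks. The earlier Lipschitz constants are at most $\eta_\ell$. Hence

$$|f(a,b+1)-f(a,b)|\le\eta_\ell(1+S_\ell)=d.$$

Let $X\sim\mathrm{Bin}(j,r)$ and $h(j)=\mathbb Ef(X,j-X)=G_\ell(j)-\mathbb EG_{\ell+1}(X)$. The sequence $\phi^{(\ell+1)}$ arises from $\phi^{(\ell)}$ by subsampling at rate $r$, so

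$$\Sigma_\ell-\Sigma_{\ell+1}=\sum_j\phi^{(\ell)}_jh(j).$$

We show that $h$ has small increments. Given $X=a$, let $Y$ have the law of $v_\ell$ given $a_{\ell+1}=a$. This law is negative binomial, with mean $(a+1)(1-r)/r$ and variance $(a+1)(1-r)/r^2$. By the definition of $f$, $\mathbb E[f(X,Y)\mid X]=0$. Therefore, for $j\ge1$,

$$\mathbb Ef(X,j-X)^2\le d^2\,\mathbb E(j-X-Y)^2=\frac{d^2(1-r)(2jr+2-r)}{r^2}\le\frac{3d^2j(1-r)}{r^2}.$$

The likelihood ratio of $\mathrm{Bin}(j-1,r)$ to $\mathrm{Bin}(j,r)$ at $a$ is $\frac{j-a}{j(1-r)}$. In $h(j-1)$, replace $f(a,j-1-a)$ by $f(a,j-a)$, at a cost of at most $d$. Cauchy–Schwarz then gives

$$|h(j)-h(j-1)|\le d+\Big|\mathbb E\Big[f(X,j-X)\,\frac{X-jr}{j(1-r)}\Big]\Big|\le d+d\sqrt{\frac3r}\le\frac{3d}{\sqrt r}.$$

By (10), the generating function of $\phi^{(\ell)}$ is $P_\ell^5e^{-LS_\ell}(1-z)\psi_{L/P_\ell}(z)$. Summing by parts and using (9),

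$$|\Sigma_\ell-\Sigma_{\ell+1}|\lesssim P_\ell^5e^{-LS_\ell}\sqrt{\frac L{P_\ell}}\cdot\frac d{\sqrt r}\le\sqrt{\frac Lr}\ \eta_\ell\,e^{-LS_\ell}.$$

*The last block.* Write $P=P_B$. Given $a_B=a$, the variable $|v|+1$ is a sum of $a+1$ geometric variables of mean $1/P$. Its $L^4$ norm is $O((a+1)/P)$, so

$$\mathbb E_\nu\big[(1+|v|/L)^4\mid a_B=a\big]\lesssim P^{-8}(1+aP/L)^4.$$

By conditional Cauchy–Schwarz,

$$\sum_a\frac{G_B(a)^2}{(1+aP/L)^4}\lesssim P^{-8}\sum_a\mathbb E_\nu\Big[\frac{g^2}{(1+|v|/L)^4}\ \Big|\ a_B=a\Big]\le P^{-7}\kappa^2.$$

Apply (10), and then (8) with parameter $L/P$. This gives $|\Sigma_B|\lesssim P^{3/2}\kappa e^{-LS_B}$. Adding the bounds proves the lemma. ∎

### C.3 From a mechanism to a score

Let $M$ be $\boldsymbol\epsilon$-DP, with error at most $\alpha$ with probability at least $3/4$ on every permuted dataset.

**The priors.** Let $b=c_0n/(BL^2)$ and $A=c_1/W$, where $c_0,c_1$ are small universal constants. For $t\in[0,1]$, define

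$$\lambda_t(j)=b(1+j/L)^{-4}+A|\phi_{L,j}|+tA\phi_{L,j}\ \ge\ b(1+j/L)^{-4}.$$

Under prior $t$, create $\mathrm{Poisson}(\lambda_t(j))$ classes of size $j$, independently for each $j\ge1$. By (9) and $W\ge BL^{3/2}/n$, the constants can be chosen so that

$$\sum_jj\lambda_t(j)\le\frac n{10^4B}.$$

So with probability at least $0.99$, there are at most $n/(100B)$ records. On this event, complete the dataset to size $n$ with one *filler* class.

The number of non-filler classes is Poisson with mean $z_t=\sum_{j\ge1}\lambda_t(j)\le n$. It lies within $10\sqrt n$ of $z_t$ with probability at least $0.99$. Moreover,

$$z_0-z_1=A\phi_{L,0}=Ae^{-L}.$$

**Independent placement.** Send each non-filler record to a block independently according to $Q$. Let $\omega_v$ be the number of classes with block counts $v$. These variables are independent and Poisson, with means $\mu_t(v)=\lambda_t(|v|)\nu(v)$. For convenience we include an independent $\omega_0$ of mean $\mu_t(0)$, which has no effect on the data.

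Any finite configuration $\omega$ determines a random partition of the users as follows. In each block, match records to users by a uniformly random matching of maximum size. Discard unmatched records, and put unmatched users in the filler class. Let $T(\omega)$ be the probability that $M$, run on this partition, outputs more than $1+(z_0+z_1)/2$.

Write $\omega+\delta_v$ for $\omega$ with one more class of type $v$. We claim that, for $\ell<B$,

$$|T(\omega+\delta_{v+e_\ell})-T(\omega+\delta_v)|\le\eta_\ell. \tag{11}$$

Suppose block $\ell$ has $m$ records and $n'$ users, and one record is added. If $m<n'$, give it to a uniformly chosen unmatched user. If $m\ge n'$, then with probability $n'/(m+1)$ let it replace the record of a uniformly chosen user. Either rule produces a uniform maximum matching and changes at most one user. So (11) follows from (1).

Now compare this experiment with a uniform permutation of the completed dataset. The permutation assigns blocks without replacement, and then places records uniformly within blocks. When there are at most $n/(100B)$ non-filler records, (F2) bounds the distance between the two experiments by $0.02$.

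Suppose, for a contradiction, that $\alpha+10\sqrt n<Ae^{-L}/2$. Adding the failure probabilities $0.25$, $0.01$, $0.01$ and $0.02$ gives

$$\mathbb E_0T\ge0.71,\qquad \mathbb E_1T\le0.29. \tag{12}$$

**Differentiation.** Define the score $g_t(v)=\mathbb E_t[T(\omega+\delta_v)-T(\omega)]$. By (11), it satisfies the Lipschitz condition of Lemma 12.

The Poisson identity $\mathbb E_t[\omega_vT(\omega)]=\mu_t(v)\,\mathbb E_tT(\omega+\delta_v)$ gives $\mathrm{Cov}_t(T,\omega_v)=\mu_t(v)g_t(v)$. The variables $(\omega_v-\mu_t(v))/\sqrt{\mu_t(v)}$ are orthonormal. By Bessel's inequality,

$$\sum_v\mu_t(v)g_t(v)^2\le\mathrm{Var}_t\,T\le1.$$

So Lemma 12 applies to $g_t$ with $\kappa=b^{-1/2}=L\sqrt{B/(c_0n)}$.

Finally,

$$\mathbb E_tT=e^{-\sum_v\mu_t(v)}\sum_{m\ge0}\frac1{m!}\sum_{v^1,\dots,v^m}T(\delta_{v^1}+\dots+\delta_{v^m})\prod_{r=1}^m\mu_t(v^r).$$

Here $T$ is bounded, and $\mu_t$ is affine in $t$ with finite mass. We may therefore differentiate term by term, which gives

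$$\Big|\frac d{dt}\mathbb E_tT\Big|=A\,\Big|\sum_v\phi_{L,|v|}\,\nu(v)g_t(v)\Big|\le CAW=Cc_1.$$

The constant $C$ depends only on $c_0$. Taking $c_1\le1/(4C)$ contradicts (12). Hence $\alpha+10\sqrt n\ge c_1e^{-L}/(2W)$. ∎

## D Proofs of Lemma 11, Theorem 5 and Corollary 7

**Proof of Lemma 11.** Let $M$ have PAC error at most $\alpha$. Each user tosses a fair coin. Users with heads form singleton classes, and the others form one common class. The number of heads is within 1 of $D$, so $M$ estimates it within $\alpha+1$ with probability at least $3/4$. Fix the coins of users $i+1,\dots,n$ so that this remains true.

Let $b_m$ be the probability of $m$ heads among the first $i$ users, and let $e_m$ be the failure probability given $m$ heads. The uniform sets of $m$ and $m+1$ heads can be coupled to differ in one user. So the corresponding output laws are within $\epsilon_i$ in total variation.

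Let $d=\lfloor2\alpha\rfloor+3$. The success intervals for $m$ and $m+d$ are disjoint. Hence $e_m+e_{m+d}\ge1-d\epsilon_i$ for $0\le m\le i-d$. By unimodality,

$$\sum_m(b_m\wedge b_{m+d})\ge1-d\max_mb_m\ge1-d/\sqrt i.$$

Therefore

$$\tfrac12\ge\sum_m(b_m\wedge b_{m+d})(e_m+e_{m+d})\ge1-d/\sqrt i-d\epsilon_i,$$

and so $d\gtrsim\sqrt i\wedge(1/\epsilon_i)$. ∎

**Proof of Theorem 5.** The upper bound follows from Lemma 3 and Theorem 9. For the lower bound, we first show

$$1+\mathcal R^D_{wc}\gtrsim\rho\wedge\sqrt n. \tag{13}$$

We may assume $\rho\ge2$. Take $i=\lfloor(\rho^2\wedge n)/4\rfloor$. Then $s_i\le1$, so $\rho\le u_i\le\rho/2+1/\epsilon_i$. Lemma 11 now gives (13).

Next, let $L$ be one more than a maximizer in (3). Then

$$\frac{e^{-Ls_i}}{u_i}\le\frac{e^{1-L}}\rho\qquad\text{for all }i. \tag{14}$$

Taking $i=1$ shows that $L\le1+\log n$ and $1/n\lesssim e^{-L}/\rho$.

Start the last block at the first user $i^*$ with $\epsilon_{i^*}\ge n^{-1/2}$, or at $i^*=n$ if there is none. Split the earlier users so that, within each block, the demands are either all at most $1/n$ or all within a factor 2. Also cut before each user $i<i^*$ for which $n-i+1$ is a power of two. This can be done with $B\lesssim\log n$, and it ensures $P_\ell\le2P_{\ell+1}$ for $\ell<B$.

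If block $\ell<B$ starts at user $i$, then $u_i\le n\wedge(2/\epsilon_i)$, and so $\eta_\ell\le4/u_i$. By (14),

$$\eta_\ell e^{-LS_\ell}\lesssim e^{-L}/\rho.$$

For the last block, either $u_{i^*}\le2\sqrt n$ and (14) applies, or $S_B=n-1$. In both cases,

$$n^{-1/2}e^{-LS_B}\lesssim e^{-L}/\rho.$$

It follows that $W\lesssim e^{-L}\log^{5/2}n/\rho$. Theorem 10 gives

$$\mathcal R^D_{wc}+10\sqrt n\gtrsim\rho/\log^{5/2}n.$$

If $\rho\ge\sqrt n$, then (13) absorbs the term $10\sqrt n$. Otherwise (13) alone suffices. ∎

**Proof of Corollary 7.** By Theorem 5, it is enough to compare values of $\rho$. Let $(i,j,\theta)$ attain (2).

If $s_j\le1$, then $\rho(\boldsymbol\epsilon^{[i]})\wedge\rho(\boldsymbol\epsilon^{[j]})\le u_i\wedge u_j\le\rho(\boldsymbol\epsilon)$.

Otherwise $u_j\ge\sqrt{n/2}$. Since $s_i\le1$, we have $\rho(\boldsymbol\epsilon^{[i]})\le u_i$. Since $(1,j,\theta)$ is feasible in (2), we have $\rho(\boldsymbol\epsilon^{[j]})\le n^{1-\theta}u_j^\theta$. The smaller of the two is at most

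$$u_i^{1-\theta}\big(n^{1-\theta}u_j^\theta\big)^\theta=\rho(\boldsymbol\epsilon)\,(n/u_j)^{\theta(1-\theta)}\le(2n)^{1/8}\rho(\boldsymbol\epsilon).$$

For the converse, make $\lfloor n/3\rfloor$ users public and give the others demand $n^{-3/4}$. The first public user $j$ has $2\le s_j\le2+O(1/n)$. The triple $(1,j,1/s_j)$ gives $\rho(\boldsymbol\epsilon)\lesssim n^{5/8}$.

A threshold at a private user makes every $u_m$ at least $n^{3/4}$, so its $\rho$ is at least $n^{3/4}$. A threshold at a public user makes $u_m=n$ for $m<j$ and leaves $u_m\ge\sqrt{n/2}$ for $m\ge j$. Taking $L=\frac14\log n$ in (3) shows that its $\rho$ is at least $n^{3/4}/\sqrt2$. ∎

## E Proof of Theorem 6

Constants in this appendix may depend on $p$. Lemma 11 with $i=(1-p)n$ gives $1+\mathcal R^D_{wc}\gtrsim N\wedge\sqrt n$. For $N\le\sqrt n$, the mechanism $D+\mathrm{Lap}(N)$ matches this bound.

Now assume $\sqrt n\le N\le n/\log n$, and set

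$$\Lambda=\log(eN/\sqrt n),\qquad V=\sqrt{n/\Lambda},\qquad L=1+\theta\log(N/V).$$

Then $L\simeq\Lambda\lesssim n/N$. The claimed rate $r^*=N^{1-\theta}V^\theta/\sqrt\Lambda$ satisfies

$$r^*\simeq\frac{Ne^{-L}}{\sqrt L}\simeq\frac{\sqrt n\,e^{L(1/\theta-1)}}L. \tag{15}$$

**Lower bound.** Apply Theorem 10 with the private and public groups as blocks. Then $S_1=0$ and $S_2=1/\theta$. By (15) and $L\lesssim n/N$, we have $W\lesssim\sqrt L/N$. Thus $\mathcal R^D_{wc}+10\sqrt n\gtrsim r^*$. The bound $1+\mathcal R^D_{wc}\gtrsim\sqrt n$ absorbs the additive term.

**Upper bound.** Sample the public users as in HPD, with $m=(1-p)n+1$, to obtain counts $a_c$. Aborting and clipping are handled as in Appendix B. Let $s=1/\tilde p_m-1$. Then $s=1/\theta+O(\sqrt{\log n/n})$, so $e^{Ls}\simeq e^{L/\theta}$.

We replace the sharp split between HPD's two intervals by a smooth one. For $\gamma\in\{0,s\}$, define

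$$H(w)=\frac{8w(w-s)\,e^{L(w-1)}}{(1-s)(w-1)(w+1)^3},\qquad \zeta_\gamma(w)=\frac{w-2\gamma-1}{w+1},$$

$$K_\gamma(a)=\frac1{2\pi\mathrm i}\int_{\gamma-\mathrm i\infty}^{\gamma+\mathrm i\infty}H(w)\,\zeta_\gamma(w)^a\,dw.$$

The integrals converge absolutely, and they are real by conjugate symmetry.

We have $1-\tilde p_m+\tilde p_m\zeta_s=\zeta_0$. Between the two lines, $|\zeta_0|\le1$, and $H$ decays quadratically and has a single pole, at $w=1$, with residue 1. Hence

$$\mathbb E\,K_s(\mathrm{Bin}(j,\tilde p_m))-K_0(j)=\zeta_0(1)^j=\mathbb I\{j=0\}.$$

Put $g_\gamma(a)=K_\gamma(0)-K_\gamma(a)$. It follows that

$$\widehat D=\sum_cg_s(a_c)-\sum_cg_0(n_c)+\mathrm{Lap}\big(4N\|g_0\|_\infty\big)$$

is unbiased for $D$. The mechanism is private, because the first sum reads only public users and the second has sensitivity at most $4\|g_0\|_\infty$.

We bound $K_\gamma$ in two ways. First, move the line of integration left by $\delta=(1\wedge(s-1))/2$. No pole is crossed, and $|\zeta_\gamma|\le3$ on the new line. So

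$$|K_\gamma(a)|\lesssim e^{L(\gamma-1)}\,3^ae^{-\delta L}. \tag{16}$$

Second, substitute $w=\gamma+\mathrm i(\gamma+1)\xi$ on the original line. Then $\zeta_\gamma=-e^{-2\mathrm i\arctan\xi}$, and

$$|K_\gamma(a)|=e^{L(\gamma-1)}\Big|\int_{\mathbb R}\chi(\xi)e^{\mathrm i\Phi(\xi)}d\xi\Big|,\qquad \Phi(\xi)=L(\gamma+1)\xi-2a\arctan\xi.$$

The function $\chi$ is rational and does not depend on $L$ or $a$. It has no real poles and is $O(\xi^{-2})$ at infinity. It vanishes at 0, because $H(\gamma)=0$.

Consider a dyadic range $y\le|\xi|\le2y$. On it, the supremum and the variation of $\chi$ are $O(y\wedge y^{-2})$, while

$$|\Phi''(\xi)|=\frac{4a|\xi|}{(1+\xi^2)^2}\gtrsim a\,(y\wedge y^{-3}).$$

By (F3), this range contributes $O\big(a^{-1/2}(y^{1/2}\wedge y^{-1/2})\big)$. Summing over the ranges gives

$$|K_\gamma(a)|\lesssim e^{L(\gamma-1)}a^{-1/2}\qquad(a\ge1). \tag{17}$$

For $a\le\delta L/3$, use (16) together with $3^ae^{-\delta L}\le e^{-\delta L/2}\lesssim L^{-3/2}$. For larger $a$, use (17). Since $g_\gamma(0)=0$, we obtain

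$$|g_\gamma(a)|\lesssim e^{L(\gamma-1)}L^{-1/2}\big(1\wedge(a/L)\big)\qquad\text{for all }a\in\mathbb N.$$

The $a_c$ are independent, and $\sum_c(1\wedge(a_c/L))^2\le n/L$. By (15),

$$\mathrm{Var}\,\widehat D\lesssim\frac{n\,e^{2L(s-1)}}{L^2}+\frac{N^2e^{-2L}}L\simeq(r^*)^2.\qquad∎$$

## F Proofs of Proposition 4 and Theorem 8

**Upper bounds.** Discard the first $i-1$ users, compute the statistic on the rest, and add $\mathrm{Lap}(2/\epsilon_i)$. The root-mean-squared error is $O(i+1/\epsilon_i)$ in both settings. The constant output 0 has error at most $n$. Together these give $O(\tau)$.

**The most private users.** For the lower bounds we may assume $\tau\ge8$. Let $t=\lfloor\tau/8\rfloor$. Since $t+1/\epsilon_t\ge\tau$, we have $t\epsilon_t\le1/7$. By (1), changing all of the first $t$ records moves the output law by at most $1/7$.

**Correlated lower bound.** Compare a constant dataset with one in which the first $t$ users receive new, distinct categories. Both $D$ and $\mathrm{Odd}$ change by at least $t-1$. A PAC error below $(t-1)/2$ would force the two output laws to be at distance at least $1/2$. This proves Proposition 4. ∎

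**Weakly-correlated lower bound.** Put $q=t/n\le1/8$ and $h=\lceil1/q\rceil$. Both $\mathrm{Bin}(h,1-q)$ and $\mathrm{Bin}(h+1,1-q)$ give the value $h$ probability at least $(1-q)^h\ge1/4$. Their distance is therefore at most $3/4$.

Let $m$ be the least integer with $t(3/4)^m\le0.01$, so that $m\lesssim\log(2t)$. Let $\mu_0$ and $\mu_1$ be the laws of $mh+\mathrm{Bin}(m,\frac12)$ conditioned to be even and odd, respectively. The generating function of $\mu_0-\mu_1$ is

$$\pm\,2^{1-m}(z^h-z^{h+1})^m.$$

Subsampling commutes with convolution, and the $\ell_1$ norm is submultiplicative under convolution. So after subsampling at rate $1-q$, the laws $\mu_0$ and $\mu_1$ are within $(3/4)^m$ in total variation.

Let $K=\lfloor n/(200m(h+1))\rfloor$, so that $t/(400m)-1\le K\le t$. Under hypothesis $b\in\{0,1\}$, give categories $1,\dots,K$ independent sizes from $\mu_b$. They use at most $n/200$ records. Put all remaining records in one filler category. Then $\mathrm{Odd}\le1$ under hypothesis 0, and $\mathrm{Odd}\ge K$ under hypothesis 1.

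After the permutation, overwrite the first $t$ users with the filler. This moves each output law by at most $1/7$. The new output law is determined by the counts of the $K$ categories among the last $n-t$ users. By (F2) with two colors, these counts are within $0.02$ of independently subsampled sizes.

The original output laws under the two hypotheses are therefore within

$$\tfrac27+0.04+K(3/4)^m<\tfrac12$$

of each other. Hence $\mathcal R^{\mathrm{Odd}}_{wc}\ge(K-1)/2$, and so $1+\mathcal R^{\mathrm{Odd}}_{wc}\gtrsim\tau/\log(2\tau)$. This proves Theorem 8. ∎
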